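\documentclass{amsart}
\usepackage{amssymb,mathrsfs}
\newcommand{\ep}{\varepsilon}
\newcommand{\mm}{\mathfrak m}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Strong convergence in optimal control of Stefan problems]{A sharp mesh condition for strong convergence in optimal control of one-dimensional multiphase Stefan problems without mushy regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multiphase Stefan problem, optimal control, finite differences, strong convergence, energy dissipation}
\subjclass[2020]{35R35, 49J20, 49M25, 65M06, 65M12}

\begin{abstract}
We study boundary flux control of the one-dimensional multiphase Stefan problem for a general parabolic operator, and its implicit difference approximation with steps $h$ and $\tau$. In the convergence theorem of Abdulla and Cosgrove the discrete optimal states converge weakly in $W_2^{1,1}$. Under their assumptions on the data, and for limit states without a mushy region, we prove that the convergence is strong in $W_2^{1,1}$ and in $C([0,T];W_2^1)$ if $h^2/\tau\to0$. For every such state in which a change of phase takes place, this condition is also necessary for strong convergence in $W_2^{1,1}$. Mushy regions are excluded by their definition of weak solution, and do not occur for any control if no heat source acts at the transition temperatures. No regularity or nondegeneracy of the free boundary is assumed.
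\end{abstract}

\maketitle

\section{Introduction}
\subsection{Optimal Control Problem}
Let $D=(0,\ell)\times(0,T)$. Problem $\mathcal S$ is to minimize
\[
\mathscr J(g)=\|v(\cdot,T;g)-\omega\|^2_{L_2(0,\ell)}\quad\text{on}\quad
\mathscr G_R=\{g:\|g\|_{W_2^1(0,T)}\le R\},
\]
where the state $v$ solves
\begin{equation}\label{pde}
\begin{gathered}
\partial_t\beta(v)-(av_x+bv)_x+cv\ni f\quad\text{in }D,\qquad v(\cdot,0)=\Phi,\\
(av_x+bv)|_{x=0}=g,\qquad (av_x+bv)|_{x=\ell}=p .
\end{gathered}
\end{equation}
Here $a,b,c,f$ depend on $(x,t)$, and
\[
\beta=\beta_0+H,\qquad H(y)=\sum_{j=1}^J\nu_j\mathsf H(y-v^j),\qquad 0<\bar b\le\beta_0'\le\bar B,
\]
with $\beta_0$ Lipschitz and $\mathsf H$ the Heaviside graph. Physically, $v$ is the temperature, $v^1<\dots<v^J$ are the transition temperatures, and $\nu_j>0$ are the latent heats. The flux $g$ is used to steer the final temperature towards $\omega$.

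Our aim is to decide when the finite difference approximation of Problem $\mathcal S$ reproduces the optimal state in the norm of $W_2^{1,1}(D)$, the space in which that state is sought. The issue is the heating rate $v_t$. In the absence of mushy regions, and provided some change of phase occurs, the answer is: exactly when $h^2/\tau\to0$.

The formulation \eqref{pde} goes back to Oleinik and Kamenomostskaya; see \cite{LSU}. Abdulla and Poggi \cite{AP1} used it to treat the inverse multiphase Stefan problem as a control problem in a fixed domain. The work closest to ours is that of Abdulla and Cosgrove \cite{AC1}, who proved for Problem $\mathcal S$ that the discrete problems converge in functional and in control. Distributed controls in several dimensions are treated in \cite{AP2,AC2}. In these papers the convergence of the states in $W_2^{1,1}$ is weak.

For the state equation alone, Droniou and Eymard \cite{DE} proved uniform-in-time convergence in $L_2$, and strong space-time convergence of spatial gradients, for a large class of schemes; see also \cite{EG}. Error estimates in norms that do not involve $v_t$ are given in \cite{El,NV,St,Ru,HSV}. We know of no result on strong $L_2$ convergence of the discrete heating rate. It has long been observed that enthalpy methods produce staircase temperature histories \cite{VC}, and this suggests the threshold. Heuristically, for $\tau\ge h^2$, each passage of the front to a new node changes the temperature by about $h$, in one time step, over a distance $\sqrt\tau$. Together the $1/h$ passages add about $h/\sqrt\tau$ to $\iint v_t^2$.

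Weak solutions may have infinitely many fronts, which may degenerate or collide, so our proof takes another route. We show that the exact solution dissipates at most an explicit amount of Dirichlet energy on its free boundary (Theorem \ref{upper}). We then show that, if $h^2/\tau\to0$, the scheme dissipates at least this amount in layers too thin to carry any of $\iint v_t^2$ (Theorem \ref{lower}). Pairing a chain rule with a lower bound on dissipation is the strategy of Sandier and Serfaty \cite{SS}. The first step uses a kinetic measure in the sense of Lions, Perthame and Tadmor \cite{LPT}, tested with Lyapunov functionals of the kind introduced by Zelenyak \cite{Ze}.

\subsection{Notation of Function Spaces}
As in \cite{LSU}, $W_r^{1,0}(D)$ consists of the functions with $v,v_x\in L_r(D)$, $W_2^{1,1}(D)$ of those with $v,v_x,v_t\in L_2(D)$, and $W_2^{2,1}(D)$ of those with also $v_{xx}\in L_2(D)$. The norm and inner product of $L_2(0,\ell)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Double integrals are over $D$, and $y^\pm=\max(\pm y,0)$.

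\subsection{Weak Solution of the Multiphase Free Boundary Problem}
\begin{definition}
A function $v\in W_2^{1,1}(D)\cap L_\infty(D)$ is a \emph{weak solution} of \eqref{pde} if there is a measurable $\chi\in H(v)$ such that $u=\beta_0(v)+\chi$ satisfies
\begin{multline}\label{weak}
\iint\big[-u\psi_t+(av_x+bv)\psi_x+(cv-f)\psi\big]\\
=\int_0^\ell\beta(\Phi)\psi(x,0)\,dx+\int_0^T\big[p\,\psi(\ell,t)-g\,\psi(0,t)\big]dt
\end{multline}
whenever $\psi\in W_2^{1,1}(D)$ and $\psi(\cdot,T)=0$. It has \emph{no mushy region} if $\chi$ belongs a.e.\ to the set $\mathcal V=\{0,\nu_1,\nu_1+\nu_2,\dots,\nu_1+\dots+\nu_J\}$. It \emph{changes phase} if the distribution $\chi_t$ is not zero.
\end{definition}

In \cite{AC1} the identity is required for every selection $\chi$. This forces the sets $\{v=v^j\}$ to be null \cite[Corollary 1]{AC1}, so solutions in that sense have no mushy region. Since heat sources can create mushy regions \cite{BMP}, we ask for one selection only, as in \cite{AC2}.

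\subsection{Discrete Optimal Control Problem}
We use the scheme of \cite{AC1}. Let $\tau=T/n$, $t_k=k\tau$, $h=\ell/m$, $x_i=ih$, where $m=m(n)\to\infty$. The subscripts $x$, $\bar x$, $\bar t$ on grid functions denote the forward space, backward space and backward time difference quotients. The discrete controls $[g]_n=(g_0,\dots,g_n)$ form the set
\[
\mathscr G_R^n=\Big\{[g]_n:\sum_{k=1}^n\tau(g_k^2+g_{k\bar t}^2)\le R^2\Big\},
\]
and $g^n$ is the piecewise linear interpolant of $[g]_n$. Let $a_{ik},b_{ik},c_{ik},f_{ik}$ be averages over $(x_i,x_{i+1})\times(t_{k-1},t_k)$, let $p_k,g^n_k$ be averages over $(t_{k-1},t_k)$, and let $\Phi_i,\omega_i$ be averages over $(x_i,x_{i+1})$, with $\Phi_m=\Phi(\ell)$ and $\omega_m=0$. Let $b_n$ and $H_n$ be the standard mollifications of $\beta$ and $H$ with radius $1/n$.

The \emph{discrete state vector} is defined by $v_i(0)=\Phi_i$ and, for $1\le k\le n$ and all $\eta\in\mathbb R^{m+1}$,
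\begin{multline}\label{scheme}
\sum_{i=0}^{m-1}h\Big[b_n(v_i(k))_{\bar t}\,\eta_i+\big(a_{ik}v_{ix}(k)+b_{ik}v_i(k)\big)\eta_{ix}+\big(c_{ik}v_i(k)-f_{ik}\big)\eta_i\Big]\\=p_k\eta_m-g_k^n\eta_0 .
\end{multline}
Its piecewise bilinear interpolant is $\hat v^\tau$. Problem $\mathcal S_n$ is to minimize
\[
\mathscr I_n([g]_n)=\sum_{i=1}^mh\,(v_i(n)-\omega_i)^2
\]
on $\mathscr G_R^n$. The infimum is denoted by $\mathscr I_{n*}$, and that of Problem $\mathcal S$ by $\mathscr J_*$.

\section{Main Results}

The data always satisfy the hypotheses of \cite{AC1}:
\begin{gather*}
f,c\in L_\infty(D),\quad p\in W_2^1(0,T),\quad \Phi\in W_2^1(0,\ell),\quad\omega\in L_2(0,\ell),\\
a,b\in W_\infty^{1,0}(D),\quad a\ge a_0>0,\quad \int_0^T\big(\|a_t(\cdot,t)\|_\infty+\|b_t(\cdot,t)\|_\infty\big)dt<\infty,
\end{gather*}
and $\Phi\ne v^j$ a.e.\ for each $j$. The restriction $h/\tau\ge8\|b\|_\infty/\bar b$ of \cite{AC1} is not imposed. The heat source at the temperature $v^j$ is
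\[
F_j=f+(b_x-c)v^j .
\]

\begin{theorem}\label{basic}
Problem $\mathcal S$ has a solution, and $\mathscr I_{n*}\to\mathscr J_*$. Let $[g]_n\in\mathscr G_R^n$ satisfy $\mathscr I_n([g]_n)-\mathscr I_{n*}\to0$. Then $(g^n)$ is bounded in $W_2^1(0,T)$, and each weak limit point $g$ is optimal. Along the corresponding subsequence, $\hat v^\tau\to v=v(\cdot,\cdot;g)$ uniformly and strongly in $W_2^{1,0}(D)$, and $1_{\{x<\ell-h\}}\hat v^\tau_t\rightharpoonup v_t$ in $L_2(D)$. The cutoff can be omitted if $h^2/\tau$ is bounded.
\end{theorem}

This is essentially the result of \cite{AC1} for arbitrary meshes, and its proof uses standard methods. The cutoff appears because the node $x_m$ carries no heat capacity in \eqref{scheme}. Our main result is the following.

\begin{theorem}\label{main}
Let $[g]_n\in\mathscr G_R^n$ and $g^n\rightharpoonup g$ in $W_2^1(0,T)$ along some sequence $n\to\infty$, for instance a subsequence of almost optimal controls from Theorem \ref{basic}. Suppose that $v=v(\cdot,\cdot;g)$ has no mushy region.
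\begin{enumerate}
\item[(i)] If $h^2/\tau\to0$, then $v\in C([0,T];W_2^1(0,\ell))$ and
\[
\|\hat v^\tau-v\|_{W_2^{1,1}(D)}+\max_{0\le t\le T}\|\hat v^\tau(\cdot,t)-v(\cdot,t)\|_{W_2^1(0,\ell)}\to0 .
\]
\item[(ii)] If $v$ changes phase and $\hat v^\tau\to v$ strongly in $W_2^{1,1}(D)$, then $h^2/\tau\to0$.
\end{enumerate}
There is no mushy region if and only if $F_j=0$ a.e.\ on $\{v=v^j\}$ for each $j$. In particular, the hypothesis holds for every weak solution in the sense of \cite{AC1}, and it holds for every control if $F_1=\dots=F_J=0$.
\end{theorem}

That suitable sources create no mushy region is known for the classical equation \cite{GZ}. We leave open whether (i) holds when a mushy region is present.

Part (ii) does apply to optimal states. Take $\ell=3$, $T=J=\nu_1=a=1$, $v^1=b=c=f=0$ and $\beta_0(y)=y$. With $\xi=1+t-x$, the function equal to $e^\xi-1$ for $\xi<0$ and to $2(e^\xi-1)$ for $\xi\ge0$ solves the equation. Read off $\Phi$, $p$ and $\omega$ from it, and take $R$ large. Then $\mathscr J_*=0$, so every optimal state ends at $\omega$ and therefore changes phase. For $\tau\asymp h^2$, weak convergence cannot be improved to strong convergence along any subsequence.

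\section{Preliminary Results}

Constants $C$ do not depend on $n$ or on $[g]_n\in\mathscr G_R^n$. At a fixed level $k$ we write
\[
V_i=v_i(k),\qquad U_i=b_n(V_i),\qquad Z_i=V_{i\bar t},\qquad P_i=V_{ix},
\]
and $\check V,\check U,\check P$ for the values at level $k-1$. Grid functions are identified with step functions on the cells $[x_i,x_{i+1})\times(t_{k-1},t_k]$, $0\le i\le m-1$. The step functions $P$ and $\check P$ are set to zero on the last cell. Define
\begin{align*}
\gamma_0(t,y)&=\frac{g(t)-b(0,t)y}{a(0,t)},&\gamma_\ell(t,y)&=\frac{p(t)-b(\ell,t)y}{a(\ell,t)},\\
\gamma_0^k(y)&=\frac{g^n_k-b_{0k}y}{a_{0k}},&\gamma^k_\ell(y)&=\frac{p_k-b_{m-1,k}y}{a_{m-1,k}} .
\end{align*}
The coefficients of the affine functions $\gamma_e^k$, $e\in\{0,\ell\}$, are bounded and of bounded variation in $k$, uniformly in $n$.

Put $P_{-1}=\gamma_0^k(V_0)$ and $W_i=(P_i-P_{i-1})/h$. Then \eqref{scheme} says that $P_{m-1}=\gamma_\ell^k(V_{m-1})$ and
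\begin{equation}\label{node}
U_{i\bar t}=a_{ik}W_i+G_i,\qquad 0\le i\le m-1,
\end{equation}
where $G_0=f_{0k}-c_{0k}V_0$ and, for $i\ge1$,
\[
G_i=(a_{ik\bar x}+b_{i-1,k})P_{i-1}+(b_{ik\bar x}-c_{ik})V_i+f_{ik}.
\]
Since $Z_iU_{i\bar t}\ge\bar bZ_i^2$, we have
\begin{equation}\label{ZW}
Z_iW_i\ge C^{-1}Z_iU_{i\bar t}-CG_i^2 .
\end{equation}
For any numbers $\psi_{-1},\dots,\psi_{m-1}$, summation by parts gives
\begin{equation}\label{parts}
\sum_{i=0}^{m-1}\tau Z_i(\psi_i-\psi_{i-1})+\sum_{i=0}^{m-2}h(P_i-\check P_i)\psi_i=\tau Z_{m-1}\psi_{m-1}-\tau Z_0\psi_{-1}.
\end{equation}
In particular,
\begin{equation}\label{en}
\tfrac12\big(\|P\|^2-\|\check P\|^2+\|P-\check P\|^2\big)+\tau(Z,W)=\tau Z_{m-1}\gamma^k_\ell(V_{m-1})-\tau Z_0\gamma_0^k(V_0).
\end{equation}
Finally, as $\tau Z_x=P-\check P$, the one-dimensional interpolation inequality yields
\begin{equation}\label{sup}
\|Z\|_\infty^2\le C\tau^{-1/2}A_k^2,\qquad A_k^2:=1+\|Z\|^2+\tau^{-1}\|P-\check P\|^2 .
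\end{equation}

\begin{lemma}\label{bounds}
For large $n$ the discrete state vector exists, is unique, and satisfies
\[
\max_k\big(\|V\|_\infty+\|P\|\big)+\sum_k\tau\big(A_k^2+(Z,U_{\bar t})\big)\le C .
\]
\end{lemma}

\begin{proof}
After $V_m$ is eliminated, \eqref{scheme} is an equation for a continuous map of $\mathbb R^m$ with monotonicity constant at least $\bar b/\tau-\|c\|_\infty-\|b\|_\infty^2/(4a_0)$. For small $\tau$ this constant is positive, so the map is bijective.

Let $\Xi_e^k(y)=\int_0^y\gamma_e^k$ and $\Xi_e^0=\Xi_e^1$. Then
\[
\big|\tau Z_0\gamma_0^k(V_0)-\Xi_0^k(V_0)+\Xi_0^{k-1}(\check V_0)\big|\le C\tau^2Z_0^2+\delta_k(1+\check V_0^2),\qquad\sum_k\delta_k\le C,
\]
and similarly at the right end. By \eqref{sup}, $\tau^2\|Z\|_\infty^2\le C\tau^{3/2}A_k^2$. For a large constant $C_1$ the quantity
\[
e_k=\tfrac12\|P\|^2+\Xi_0^k(V_0)-\Xi^k_\ell(V_{m-1})+C_1(1+\|V\|^2)
\]
is comparable to $1+\|V\|_\infty^2+\|P\|^2$. From \eqref{ZW}, \eqref{en} and $\|V\|^2-\|\check V\|^2\le2\tau\|V\|\|Z\|$ we obtain, for small $\tau$,
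\[
e_k-e_{k-1}+C^{-1}\tau\big(A_k^2+(Z,U_{\bar t})\big)\le C\tau e_k+C\delta_ke_{k-1}.
\]
As $e_0\le C$, the discrete Gronwall lemma completes the proof.
\end{proof}

\begin{lemma}\label{unique}
At most one pair $(v,\chi)$ satisfies \eqref{weak}.
\end{lemma}

\begin{proof}
We use the usual $H^{-1}$ argument. For two solutions put $y=v-\tilde v$, $Y=\int_0^x(u-\tilde u)$ and $e(t)=Y(\ell,t)$. By \eqref{weak}, $Y_t=ay_x+by-\int_0^xcy$ and $e'=-\int_0^\ell cy$, with zero initial values. The function $Y_1=Y-xe/\ell$ vanishes at both ends, and $y(u-\tilde u)\ge\bar by^2$. Hence
\[
\tfrac12\tfrac d{dt}\big(\|Y_1\|^2+e^2\big)\le-a_0\bar b\|y\|^2+C\|y\|\big(\|Y_1\|+|e|\big),
\]
and Gronwall's lemma gives $u=\tilde u$.
\end{proof}

\begin{lemma}\label{conv}
Let $[g]_n\in\mathscr G^n_R$ and $g^n\rightharpoonup g$. Then \eqref{pde} has a weak solution $v\in C(\bar D)\cap L_\infty(0,T;W_2^1(0,\ell))$, and $\hat v^\tau\to v$ in all the senses listed in Theorem \ref{basic}. Moreover, in $L_2(D)$,
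\[
Z\rightharpoonup v_t,\qquad P,\check P\to q:=v_x,\qquad (G_i)\to G:=(a_x+b)q+(b_x-c)v+f .
\]
\end{lemma}

\begin{proof}
For $k\ge1$ we have $P_{m-1}=\gamma_\ell^k(V_{m-1})$, and for $k=0$ we have $hP_{m-1}^2\le\int_{\ell-h}^\ell\Phi'^2$. Thus $\sum_kh(P_{m-1}-\check P_{m-1})^2\le C$ by Lemma \ref{bounds}, and
\begin{equation}\label{last}
\max_khP_{m-1}^2\to0,\qquad\sum_k\tau h(Z_m-Z_{m-1})^2\le Ch^2/\tau .
\end{equation}
Replace $V_m$ by $V_{m-1}$ for the moment. The interpolants are then bounded in $L_\infty(0,T;W_2^1)\cap W_2^{1,1}(D)$, hence precompact in $C(\bar D)$. Along a subsequence $V\to v$ uniformly, while $P\rightharpoonup v_x$, $Z\rightharpoonup v_t$ and $U\rightharpoonup u$. Since $U$ lies between $\min\beta(V-1/n)$ and $\max\beta(V+1/n)$, we have $u\in\beta(v)$. Also $b_n(\Phi_i)\to\beta(\Phi)$ a.e. Inserting nodal values of a smooth function in \eqref{scheme} and summing by parts in $k$, we obtain \eqref{weak}. By Lemma \ref{unique} the whole sequence converges.

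Let $B(y)=\int_0^y\beta$ and $B_n(y)=yb_n(y)-\int_0^yb_n$. Then
\[
0\le(U-\check U)V-B_n(V)+B_n(\check V)\le\tau^2ZU_{\bar t}.
\]
Take $\eta=\tau(T-t_k)V$ in \eqref{scheme} and sum over $k$. The first term tends to
\[
\iint(uv-B(v))-T\int_0^\ell\big(\Phi\beta(\Phi)-B(\Phi)\big).
\]
As $uv_t=B(v)_t$ a.e., this is also the contribution of $u$ and $\beta(\Phi)$ to \eqref{weak} with $\psi=(T-t)v$. All other terms converge, except possibly the one quadratic in $P$. Therefore $\iint(T-t)aP^2\to\iint(T-t)aq^2$. Together with $\max_k\|P\|\le C$, this gives $P\to q$. The coefficients in $G_i$ are local averages and converge boundedly in measure. The remaining assertions follow from this and \eqref{last}.
\end{proof}

From now on $g^n\rightharpoonup g$, and $v,\chi,q,G$ are as above. We shall locate fronts by means of supporting lines. For a closed interval $I\subset(0,\ell)$ put
\[
M^k_\kappa=\min_{x_i\in I}(V_i-\kappa x_i),\qquad M_\kappa(t)=\min_{x\in I}(v(x,t)-\kappa x).
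\]
Both are concave in $\kappa$. The symbol $\sum_I$ means a sum over the nodes in $I$ or, for terms in $P-\check P$, over the cells in $I$.

\begin{lemma}\label{lines}
Let $K$ be a compact interval and $h$ be small. Suppose that for $\kappa\in K$ both $V-\kappa x$ and $\check V-\kappa x$ exceed $M_\kappa^k$ at the two extreme nodes of $I$. Put $\Delta_\kappa=M^k_\kappa-M^{k-1}_\kappa$.
\begin{enumerate}
\item[(a)] $\Delta_\kappa\ge-C\tau$. If the minimizers defining $M_\kappa^k$, $\kappa\in K$, all lie in an interval of length $d\ge h$, then $\int_K\Delta_\kappa\,d\kappa\ge-Cd\tau$. Here $C$ depends only on the data and on $\max_K|\kappa|$.
\item[(b)] Let $K'\subset K$ be a Borel set, and let $\mathcal N$ be the set of nodes in $I$ at which $\check V_i-\kappa x_i<M_\kappa^k$ for some $\kappa\in K'$. Then
\[
\int_{K'}\Delta_\kappa\,d\kappa\le\tfrac12\sum_Ih(P_i-\check P_i)^2+\tau\sum_{\mathcal N}hZ_i^+W_i^+ .
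\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At a minimizer $x_i$ we have $P_{i-1}\le\kappa\le P_i$ and $\Delta_\kappa\ge\tau Z_i$. Thus $W_i\ge0$, $|G_i|\le C(1+hW_i)$, and $U_{i\bar t}\ge a_0W_i/2-C$. If $Z_i<0$, then $U_{i\bar t}\le\bar bZ_i$, so $|Z_i|+W_i\le C$. Such a node is a minimizer for a set of $\kappa$ of length at most $hW_i\le Ch$. Both claims follow.

(b) We may assume that $\kappa$ differs from all $P_i$. Put
\[
e_\kappa=\sum_Ih|\check P_i-\kappa|\,1_{\{\kappa\text{ between }P_i\text{ and }\check P_i\}},\qquad\text{so that}\quad\int_{\mathbb R} e_\kappa\,d\kappa=\tfrac12\sum_Ih(P_i-\check P_i)^2 .
\]
Start at a minimizer of $\check V-\kappa x$ and descend along $V-\kappa x$ until a local minimum or an extreme node is reached. Call this node $x_i$. On the way, $\check V-\kappa x$ increases only across cells where $\kappa$ separates $P$ from $\check P$. Hence $\check V_i-\kappa x_i\le M_\kappa^{k-1}+e_\kappa$.

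If $\check V_i-\kappa x_i\ge M^k_\kappa$, then $\Delta_\kappa\le e_\kappa$. Otherwise $x_i\in\mathcal N$, and $x_i$ is not extreme. Then $P_{i-1}<\kappa<P_i$ and $\Delta_\kappa\le e_\kappa+\tau Z_i$. In either case
\[
\Delta_\kappa\le e_\kappa+\tau\sum_{\mathcal N}Z_i^+1_{\{P_{i-1}<\kappa<P_i\}},
\]
and we integrate over $K'$.
\end{proof}

Let $\Lambda\subset\bar D$ be the closed set where $v\in\{v^1,\dots,v^J\}$. Put $w=(\beta_0(v)_t-G)/a$ off $\Lambda$, and $w=0$ on $\Lambda$. Then $w\in L_2(D)$.

\begin{lemma}\label{slices}
For a.e.\ $t$ the function $q(\cdot,t)$ has bounded variation, its traces at $e=0,\ell$ are $\gamma_e(t,v(e,t))$, and
\begin{equation}\label{qx}
q_x=w\,dx+\sum_s[q]\,\delta_s,\qquad\sup_x|q|+\sum_s(|q_-|+|q_+|)\le C(1+\|v_t(\cdot,t)\|).
\end{equation}
The sums run over the \emph{corners}, that is, the points $s\in(0,\ell)$ at which the one-sided limits $q_\pm$ differ, and $[q]=q_+-q_-$. All corners lie in $\Lambda$. Moreover, $\chi_t$ is the finite measure
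\begin{equation}\label{chit}
\chi_t=\Big(\sum_sa[q]\,\delta_s\Big)dt+\sum_jF_j1_{\{v=v^j\}}\,dx\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Off $\Lambda$ the function $\chi$ is locally constant. There \eqref{weak} gives $q_x=w$ and the boundary conditions. Fix a generic $t$ and consider the components $O$ of $\{x\in[0,\ell]:(x,t)\notin\Lambda\}$. If both ends of $O$ lie on the same level $v^j$, then $q$ has a zero in $O$, so $\sup_O|q|\le\int_O|w|$. Every other component contains $0$ or $\ell$, or joins two different levels. In the latter case its length is bounded below, because $\|q\|\le C$. So the number of these components is bounded, and $\sup_O|q|\le C+\int_O|w|$ on each.

Since $q=0$ a.e.\ on $\Lambda$, we have $q=\sum_Oq1_O$, and the series converges absolutely in $BV$. This proves \eqref{qx}. Formula \eqref{chit} follows from $\chi_t=aq_x+G-\beta_0(v)_t$. To obtain the trace at $0$ for a.e.\ $t$, take $\psi=\zeta(t)(1-x/\delta)^+$ in \eqref{weak} and let $\delta\to0$, using \eqref{qx}. The other end is similar.
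\end{proof}

We need two standard facts. The first is slicing \cite[Section 3.11]{AFP}: as $\chi_t$ is a finite measure, $\chi(x,\cdot)\in BV(0,T)$ for a.e.\ $x$, and
\begin{equation}\label{slicing}
(\chi_t)^\pm=dx\otimes(D\chi(x,\cdot))^\pm .
\end{equation}
The second is the area formula: if $X$ is differentiable at each point of a Borel set $B\subset\mathbb R$, then
\begin{equation}\label{area}
\int_B|X'|\,dt=\int_{\mathbb R}\#\{t\in B:X(t)=x\}\,dx .
\end{equation}
In particular, $X$ maps $\{X'=0\}$ to a null set, and $X'=0$ a.e.\ on the part of $B$ that is mapped into a given null set. For a corner on the level $v^j$ we put
\[
\lambda=a|[q]|/\nu_j .
\]
The next lemma identifies $\lambda$ as the speed of the corner.

\begin{lemma}\label{fronts}
There is no mushy region if and only if $F_j=0$ a.e.\ on $\{v=v^j\}$ for each $j$. In this case the following hold.
\begin{enumerate}
\item[(a)] For a.e.\ $x$, $\chi(x,\cdot)$ is a step function with values in $\mathcal V$, and $(x,t)\notin\Lambda$ for all $t$ slightly later than $0$ or than a jump time.
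\item[(b)] For a.e.\ $t_0$, each corner $s$ has $q_-q_+\ge0$. For $t$ in a set of density one at $t_0$ there are points $s(t)$ with
\[
v(s(t),t)=v(s,t_0),\qquad|s(t)-s|=(\lambda+o(1))|t-t_0| .
\]
Suppose also that $q_-<q_+$, and that $s$ is interior to $I$ and is the only minimizer for $M_\kappa(t_0)$ for all $\kappa$ in an open interval $K\subset(q_-,q_+)$. Then, locally uniformly in $K$,
\begin{equation}\label{speed}
\sigma^{-1}\big(M_\kappa(t_0+\sigma)-M_\kappa(t_0)\big)\to|\kappa|\lambda\qquad(\sigma\downarrow0).
\end{equation}
The symmetric statement holds for maxima if $q_->q_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\chi\in\mathcal V$ a.e., almost all slices are step functions. Then $\chi_t$ is singular, so the last term in \eqref{chit} vanishes. Conversely, suppose that this term vanishes. We discuss corners with $[q]>0$; the others are treated with maxima.

Take a level $v^j$, a rational $\kappa\ne0$, and closed intervals $I$, $I'$ with rational ends such that, for $t\in I'$, $M_\kappa(t)$ is not attained at an end of $I$. By Lemmas \ref{conv} and \ref{lines}(a), $M_\kappa(t)+Ct$ is nondecreasing on $I'$. Thus $X(t)=(v^j-M_\kappa(t))/\kappa$ is differentiable a.e., and
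\begin{equation}\label{support}
v(x,t)-v^j\ge\kappa(x-X(t))\qquad\text{on }I\times I'.
\end{equation}
Let $\mathcal T$ be the set of $t\in I'$ for which $X(t)$ is a corner and is the only minimizer. These countably many graphs over the sets $\mathcal T$ cover all corners. Indeed, each corner is covered for every nonzero rational $\kappa\in(q_-,q_+)$.

On such a graph $\chi_t$ is the image of $a[q]\,dt$. By \eqref{slicing} it does not charge sets with null $x$-projection, so $X'\ne0$ a.e.\ on $\mathcal T$. A given value is taken at only countably many points where $X'\neq0$. Consequently $D\chi(x,\cdot)$ is purely atomic for a.e.\ $x$. Discard a null set of times, so that each point of each $\mathcal T$ is a density point at which $X'$ exists and is nonzero. By \eqref{chit} and \eqref{slicing} we may also assume that, for each corner $s$ at a remaining time $t_0$, the function $\chi(s,\cdot)$ has a jump at $t_0$ with the sign of $[q]$. For a.e.\ $x$, all jumps of $\chi(x,\cdot)$ arise in this way.

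At such a corner, \eqref{support} gives $v(s,t)-v^j\ge M_\kappa(t)-M_\kappa(t_0)$. If $M_\kappa'(t_0)$ were negative, we would have $v(s,t)>v^j$ just before $t_0$, and $\chi(s,\cdot)$ could not jump up. So $M_\kappa'(t_0)>0$, and $v(s,t)>v^j$ just after $t_0$.

It follows that, for a.e.\ $x$, $\operatorname{dist}(\chi(x,\cdot),\mathcal V)$ is a pure jump function whose right limit at every jump is zero. It is therefore nonincreasing. It vanishes near $t=0$ because $\Phi(x)\notin\{v^1,\dots,v^J\}$, so it vanishes identically. Thus there is no mushy region, (a) holds, and jumps on the level $v^j$ have size $\nu_j$.

For Borel sets $B\subset\mathcal T$, formulas \eqref{chit}--\eqref{area} now give
\[
\int_Ba[q]\,dt=\nu_j\int\#\{t\in B:X(t)=x\}\,dx=\nu_j\int_B|X'|\,dt .
\]
So $|X'|=\lambda$ a.e.\ on $\mathcal T$, and we take $s(t)=X(t)$. This also proves \eqref{speed} for nonzero rational $\kappa$, since near $t_0$ the function $M_\kappa$ does not depend on the admissible $I$. The quotients in \eqref{speed} are concave in $\kappa$, as $M_\kappa(t_0)$ is affine on $K$. Hence they converge locally uniformly.

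Finally, suppose $q_-<0<q_+$, and choose rational $\kappa_1<0<\kappa_2$ in $(q_-,q_+)$. Then $X_1'(t_0)>0>X_2'(t_0)$. By \eqref{support}, $v>v^j$ in a fixed neighbourhood of $s$ for all $t$ slightly later than $t_0$. This contradicts the density of $\mathcal T$ at $t_0$.
\end{proof}

Let $\Gamma\subset\Lambda$ be the set of points of $(0,\ell)\times(0,T]$ having no relative neighbourhood on which $\chi$ is a.e.\ constant.

\begin{lemma}\label{Gamma}
Suppose that there is no mushy region. For a.e.\ $x$, the section $\{t:(x,t)\in\Gamma\}$ is the set of jump times of $\chi(x,\cdot)$. Consequently $|\Gamma|=0$, and the part of $\Gamma$ lying over a null set of times has null $x$-projection.
\end{lemma}

\begin{proof}
Put $v^0=-\infty$ and $v^{J+1}=\infty$. Almost every $x$ satisfies Lemma \ref{fronts}(a) and has the following property: for a.e.\ $t$, $q(\cdot,t)$ is continuous at $x$, and it vanishes there if $(x,t)\in\Lambda$. For $t'<t''$ in $(\mathbb Q\cap(0,T))\cup\{T\}$ and $0\le j\le J$, let $\mathcal X(t',t'',j)$ be the set of such $x$ for which $v^j<v(x,t')<v^{j+1}$ and $\chi(x,\cdot)$ is constant on $(t',t'')$. Discard the countably many $x$ that belong to one of these sets without being a two-sided accumulation point of it.

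Let $x$ be a remaining point, and let $t_0\in(0,T]$ not be a jump time. By Lemma \ref{fronts}(a), $x\in\mathcal X(t',t'',j)$ with $t'<t_0<t''$ or $t'<t_0=t''=T$. Choose $x'<x<x''$ in the same set with $v^j<v(\cdot,t')<v^{j+1}$ on $[x',x'']$. We claim that $\chi$ is constant on $(x',x'')\times(t',t'')$.

For $j\ge1$ put
\[
y(t)=\int_{x'}^{x''}\big(\beta(v^j+)-u\big)^+dx,\qquad Q=aq+b(v-v^j).
\]
By \eqref{chit} and the continuity of $v$, the function $y$ has an absolutely continuous representative, which vanishes near $t'$. With all sets taken in $(x',x'')$,
\[
-y'=\int_{\{v<v^j\}}\beta_0(v)_t\,dx+\sum_{v(s,t)\le v^j}a[q]\ge Q_x(\{v\le v^j\})-C|\{v<v^j\}| .
\]
Write $Q=Q1_{\{v<v^j\}}+Q1_{\{v>v^j\}}$. The first function tends to zero at $x'$ and $x''$, and its derivative is carried by $\{v\le v^j\}$. So it contributes nothing to $Q_x(\{v\le v^j\})$. On this set the derivative of the second consists of nonnegative atoms at the ends of the components of $\{v>v^j\}$. Hence $y'\le C|\{v<v^j\}|\le Cy/\nu_j$, and $y=0$. Symmetrically, $u\le\beta(v^{j+1}-)$ if $j<J$. This proves the claim, so $(x,t_0)\notin\Gamma$.

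The last assertion follows from \eqref{slicing}, since by \eqref{chit} $|\chi_t|$ does not charge null sets of times.
\end{proof}

\section{Proof of Main Results}

\subsection{Energy inequality for the multiphase free boundary problem}

For a smooth function $\Psi(x,t,y,\kappa)$ define
\begin{gather*}
\Sigma(x,t,y,q)=\int_0^q(q-\kappa)\Psi\,d\kappa,\qquad\Pi=\Sigma_q,\\
\Xi_e(t,y)=\int_0^y\Pi(e,t,r,\gamma_e(t,r))\,dr,\\
\mathcal B(t;\Psi)=\Big[\Xi_e(t,v(e,t))-\Xi_e(0,\Phi(e))-\int_0^t(\partial_t\Xi_e)(t',v(e,t'))\,dt'\Big]_{e=0}^{e=\ell}.
\end{gather*}
Formally, $\mathcal B$ is the boundary integral $\int_0^t[\Pi v_t]_0^\ell$. In \eqref{parts} we shall take
\begin{equation}\label{psi}
\psi_i=\Pi(x_i,t_k,V_i,P_i)\quad(i\ge0),\qquad\psi_{-1}=\Pi(0,t_k,V_0,P_{-1}).
\end{equation}
The sum over $k$ of the right side of \eqref{parts} then tends to $\mathcal B(T;\Psi)$. Indeed, $\tau Z_0\psi_{-1}$ is the increment between $\check V_0$ and $V_0$ of the discrete analogue of $\Xi_0(t_k,\cdot)$, up to errors whose sum is at most $C\sum_k\tau^2\|Z\|^2_\infty\le C\sqrt\tau$. Now sum by parts in $k$, and use that $V$ converges uniformly and that the coefficients of $\gamma_0^k$ converge uniformly with bounded variation. The right end is treated in the same way.

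\begin{theorem}\label{upper}
Suppose that there is no mushy region, and let $\mu(t)=\frac12\sum_s\lambda\,|q_+^2-q_-^2|$, the sum being over the corners at time $t$. Then
\[
\tfrac12\|q(\cdot,T)\|^2+\iint wv_t+\int_0^T\mu\,dt\ \ge\ \tfrac12\|\Phi'\|^2+\mathcal B(T;1).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a kinetic identity.} We claim that there is a finite signed measure $\mm$ on $\bar D\times\mathbb R$, nonnegative over Lebesgue null subsets of $\bar D$, such that
\begin{multline}\label{kin}
\int\Psi(x,t,v,\kappa)\,d\mm=\mathcal B(T;\Psi)-\Big[\int_0^\ell\Sigma\,dx\Big]_{t=0}^{t=T}\\
+\iint\Big(\Sigma_t-v_t\int_0^q(\Psi_x+\kappa\Psi_y)\,d\kappa\Big)
\end{multline}
for all smooth $\Psi$ with compact support in $\kappa$. On the right, $y=v(x,t)$ and $q=q(x,t)$.

Define $\mm_n$ by
\begin{align*}
\int\varphi\,d\mm_n={}&\sum_{k}\sum_{i=0}^{m-1}\tau Z_i\int_{P_{i-1}}^{P_i}\varphi(x_i,t_k,\kappa)\,d\kappa\\
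&+\sum_{k}\sum_{i=0}^{m-2}h\int_{P_i}^{\check P_i}(\check P_i-\kappa)\varphi(x_i,t_k,\kappa)\,d\kappa\\
&+\int_0^\ell\int_{q(x,T)}^{P(x,T)}(P(x,T)-\kappa)\varphi(x,T,\kappa)\,d\kappa\,dx .
\end{align*}
By Lemma \ref{bounds} the total variations are bounded. The last two terms are nonnegative measures. By \eqref{ZW}, the negative part of the first has mass at most $C\tau hG_i^2$ over $(x_i,t_k)$. So a weak limit point $\mm$ has the stated sign property.

Insert \eqref{psi} in \eqref{parts} and sum over $k$. The difference $\psi_i-\psi_{i-1}$ equals $\int_{P_{i-1}}^{P_i}\Psi\,d\kappa$ plus $h$ times a function that converges to $\Pi_x+q\Pi_y$ in $L_2(D)$. Next,
\[
(P_i-\check P_i)\psi_i=\Sigma(x_i,t_k,V_i,P_i)-\Sigma(x_i,t_k,V_i,\check P_i)+\int_{P_i}^{\check P_i}(\check P_i-\kappa)\Psi\,d\kappa .
\]
Here $\Sigma(x_i,t_k,V_i,\check P_i)$ equals $\Sigma(x_i,t_{k-1},\check V_i,\check P_i)$ plus $\tau$ times a function whose integral over $D$ tends to $\iint(\Sigma_t+\Sigma_yv_t)$, by Lemma \ref{conv}. Since $P(\cdot,T)\rightharpoonup q(\cdot,T)$, the last term of $\mm_n$ accounts, up to $o(1)$, for replacing $P$ by $q$ in $\int\Sigma\,dx$ at $t=T$. At $t=0$ we have $P\to\Phi'$ strongly. Finally, $\Pi_x+q\Pi_y-\Sigma_y=\int_0^q(\Psi_x+\kappa\Psi_y)\,d\kappa$. This proves \eqref{kin}.

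Near a point of $(0,\ell)\times(0,T]$ outside $\Gamma$ we have $v\in W_2^{2,1}$. For $\Psi$ supported there, smooth approximation of $v$ shows that the right side of \eqref{kin} is $\iint\Psi(x,t,v,q)wv_t$. Since $|\Gamma|=0$, we conclude that
\[
\mm=wv_t\,\delta_q(d\kappa)\,dx\,dt+\mm^s,
\]
where $\mm^s\ge0$ lies over the union of $\Gamma$ and the sides $x=0$, $x=\ell$, $t=0$.

\emph{Step 2: null sets in space.} Fix $\rho\in C_c^\infty(\mathbb R\setminus\{0\})$ with $0\le\rho\le1$. We show that, for each $j$ and each null Borel set $N\subset\mathbb R$,
\begin{equation}\label{null}
(\rho\,\mm^s)(\{v=v^j,\ x\in N\})=0 .
\end{equation}
Take $\Psi=\rho(\kappa)\phi(x-(y-v^j)/\kappa)$, so that $\Psi_x+\kappa\Psi_y=0$ and $\Sigma_t=0$. Each remaining term of \eqref{kin} is the integral of $\phi$ against a finite measure. The identity therefore extends to $\phi=1_N$.

For $y\ne v^j$, the set $N_{x,y}$ of those $\kappa\ne0$ with $x-(y-v^j)/\kappa\in N$ is null. Hence $\Sigma=0$ for $x\notin N$, and $\Xi_e=0$. The term with $\partial_t\Xi_e$ also vanishes, because for $r\ne v^j$ we have $\partial_t\gamma_e(t,r)=0$ at a.e.\ $t$ with $\gamma_e(t,r)\in N_{e,r}$. So the right side of \eqref{kin} is zero.

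The absolutely continuous part of the left side is zero too. Indeed, off $\Lambda$ and where $q\ne0$, the function $x-(v-v^j)/q$ has $x$-derivative $(v-v^j)w/q^2$. So $w=0$ a.e.\ on the set where this function lies in $N$. Thus $\int\Psi\,d\mm^s=0$, which gives \eqref{null}.

\emph{Step 3: absolute continuity in time.} Let $S''=\rho$ and $S(0)=S'(0)=0$, and put $E(t)=\int_0^\ell S(q)\,dx-\mathcal B(t;\rho)$. For $\Psi=\zeta(t)\rho(\kappa)$, identity \eqref{kin} reads
\begin{equation}\label{E}
\int\zeta\rho\,d\mm=\zeta(0)E(0)-\zeta(T)E(T)+\int_0^T\zeta'E\,dt .
\end{equation}
By weak lower semicontinuity, $\liminf_{t\to0}E(t)\ge E(0)$. Letting $\zeta$ concentrate at $0$, we see that $\rho\,\mm^s$ does not charge $\{t=0\}$. By \eqref{null} it does not charge the lateral points of $\Lambda$.

For the other points with $x=0$, take $\Psi=\zeta(t)\phi(x/\delta)\rho(\kappa)$. Here $\zeta\ge0$ has compact support in $\{t:(0,t)\notin\Lambda\}$, $\phi(0)=1$, and $\phi=0$ on $[1,\infty)$. As $\delta\to0$, the right side of \eqref{kin} is
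\[
\mathcal B(T;\Psi)-\iint\delta^{-1}\phi'(x/\delta)\,\zeta S'(q)v_t+o(1).
\]
Near the support, $q-\gamma_0(t,v)$ has a square integrable $x$-derivative and vanishes at $x=0$. By the Cauchy--Schwarz inequality we may therefore replace $q$ by $\gamma_0(t,v)$, with error $o(1)$. By the chain rule, $-\int_0^T\zeta S'(\gamma_0(t,v))v_t\,dt$ equals $\mathcal B(T;\Psi)$ with $v(x,\cdot)$ in place of $v(0,\cdot)$. This is continuous in $x$, and $\int_0^1\phi'=-1$, so the two terms cancel in the limit. The side $x=\ell$ is similar.

Thus $\rho\,\mm^s$ lies over $\Gamma$. By Lemma \ref{Gamma} and \eqref{null}, it does not charge null sets of times. By \eqref{E}, $E$ agrees a.e., and at $t=0$ and $t=T$, with an absolutely continuous function $\tilde E$.

\emph{Step 4: the derivative of the energy.} We show that for a.e.\ $t_0$
\begin{equation}\label{der}
\tilde E'(t_0)\ge-\int_0^\ell\rho(q)wv_t\,dx-\mu(t_0).
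\end{equation}
We may assume that Lemma \ref{fronts}(b) holds at $t_0$, that $E(t_0)=\tilde E(t_0)$, and that $\tilde E'(t_0)$ exists. We may also assume that $t_0$ is a Lebesgue point of $t\mapsto v_t(\cdot,t)\in L_2$ and of the derivatives of the coefficients of $\gamma_e$. In this step $v,q,w,v_t$ are taken at $t_0$.

By \eqref{qx}, only finitely many corners $s$ have $|q_-|+|q_+|\ge\operatorname{dist}(0,\operatorname{supp}\rho)$. Away from them, $dS'(q)=\rho(q)w\,dx$. Choose a sequence $t=t_0+\sigma\downarrow t_0$ along which $E=\tilde E$, $\sup|q(\cdot,t)|$ is bounded, and $s(t)$ is defined for each of these corners. Write $v^*,q^*$ for the values at $t$. Then $\|v^*-v\|=O(\sigma)$, and the Lipschitz bound gives $\|v^*-v\|_\infty^2=O(\sigma^{4/3})$.

Let $\bar q$ be $q$ with these jumps moved from $s$ to $s(t)$. That is, between $s$ and $s(t)$ we set $\bar q=q_-$ if $s(t)>s$, and $\bar q=q_+$ otherwise. With $L(\kappa)=\kappa S'(\kappa)-S(\kappa)$, convexity gives
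\[
\int_0^\ell\big(S(q^*)-S(q)\big)\ge\int_0^\ell\big(S'(\bar q)q^*-S'(q)q\big)-\int_0^\ell\big(L(\bar q)-L(q)\big).
\]
As $L'=\kappa\rho$ and $q_-q_+\ge0$, the last integral is at most $\sigma\mu(t_0)+o(\sigma)$. The first integral on the right equals
\[
\big[S'(q)(v^*-v)\big]_0^\ell-\int v^*\,dS'(\bar q)+\int v\,dS'(q).
\]
On the closed interval between $s$ and $s(t)$ the two measures have equal mass. The first is concentrated at $s(t)$, where $v^*=v(s)$. So this interval contributes $\int(v-v(s))\rho(q)w\,dx=o(\sigma)$. Outside these intervals the two integrals give $-\sigma\int\rho(q)wv_t\,dx+o(\sigma)$. By the trace formula of Lemma \ref{slices}, the boundary term is
\[
\mathcal B(t;\rho)-\mathcal B(t_0;\rho)+O(\|v^*-v\|_\infty^2)+o(\sigma).
\]
This proves \eqref{der}.

Integrate \eqref{der} over $(0,T)$ and let $\rho\uparrow1$ on $\mathbb R\setminus\{0\}$. We have $w=0$ a.e.\ on $\{q=0\}$, and $\partial_t\gamma_e=0$ a.e.\ on $\{\gamma_e=0\}$. The theorem follows by dominated convergence.
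\end{proof}

\subsection{Dissipation estimate for the discrete multiphase free boundary problem}

Let
\[
\mathcal D_k=\tau\sum_ih\,a_{ik}^{-1}Z_i\,H_n(V_i)_{\bar t}+\tfrac12\|P-\check P\|^2 .
\]
All its summands are nonnegative. We write $\mathcal D_k(I)$ for the part coming from $I$.

We shall work near one corner, using \eqref{node} at interior nodes with the bound $|G_i|\le C(1+|P_{i-1}|+|P_i|)$. This setting is preserved by shifting the temperature and by changing the signs of $x$ and $v$. By Lemma \ref{fronts}(b) we may therefore normalize the corner so that
\begin{equation}\label{normal}
v^j=0,\qquad q_-<q_+\le0 .
\end{equation}
A node is \emph{active} if $H_n(V_i)\ne H_n(\check V_i)$. At an inactive node,
\begin{equation}\label{inactive}
|W_i|\le C(|Z_i|+|G_i|).
\end{equation}

\begin{theorem}\label{lower}
If there is no mushy region and $h^2/\tau\to0$, then
\[
\liminf_{n\to\infty}\sum_k\mathcal D_k\ge\int_0^T\mu\,dt .
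\]
\end{theorem}

\begin{proof}
Pass to a subsequence that realizes the lower limit and along which the measures $\sum_k\mathcal D_k\delta_{t_k}$ and $\sum_k\tau A_k^2\delta_{t_k}$ converge weakly. Fix $t_0$ as in Lemma \ref{fronts}(b), at which both limits have a finite derivative. It suffices to show that the derivative of the first limit is at least $\mu(t_0)$. Finitely many corners can be enclosed in disjoint intervals. So it is enough to prove, for one corner $s$, small $\ep>0$, every sufficiently short $I$ centred at $s$, and all small $\sigma$, that
\begin{equation}\label{goal}
\liminf_{n\to\infty}\sum_{t_0\le t_k\le t_0+\sigma}\mathcal D_k(I)\ge\sigma\Big(\lambda\int_{q_-}^{q_+}|\kappa|\,d\kappa-C\ep\Big).
\end{equation}
Here \eqref{normal} is in force, and $C$ may depend on $(s,t_0)$. Only levels in $[t_0,t_0+\sigma]$ are considered below.

Let $K_l=[q_-+l\ep,\,q_+-l\ep]$ for $l=1,2,3$. Take $I$ so short that at time $t_0$ we have $|v|<\ep$ and $|a-a(s,t_0)|<\ep$ on $I$, and that $s$ is the only minimizer for each $\kappa\in K_1$. We then choose, in this order, $A$ large, $d$ small, $\sigma$ small and $n$ large. Constants $C_\ep$ may depend on $\ep$ and $I$, but not on these four parameters.

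By uniform convergence, $|V|$, $|\check V|$ and $|a_{ik}-a(s,t_0)|$ are less than $2\ep$ on $I$, Lemma \ref{lines} applies with $K=K_1$, and all minimizers lie within $d$ of $s$. Call the level $k$ \emph{good} if $A_k\le A$, and \emph{bad} otherwise. Since $\sum_k\tau A_k^2\le C\sigma$,
\begin{equation}\label{bad}
\sum_{k\text{ bad}}\tau A_k\le C\sigma/A .
\end{equation}
Because $h^2/\tau\to0$, we can choose $\theta=N\tau$, with $N=N(n)$ an integer, such that
\[
h+\tau^{3/4}=o(\theta),\qquad\theta=o(\sqrt\tau).
\]

\emph{Step 1: the position of the front.} By \eqref{sup}, an active node in $I$ satisfies
\[
|V_i|\le1/n+\tau\|Z\|_\infty\le\eta_k:=C_0A_k\tau^{3/4},
\]
with a suitable constant $C_0$. By \eqref{inactive}, in any interval of length $d'\ge h$,
\begin{equation}\label{free}
\sum_{\text{inactive}}h|W_i|\le CA_k\sqrt{d'} .
\end{equation}

Let $k$ be good, and choose $d$ so that $CA\sqrt{2d}<\ep$. A node is a minimizer only for $\kappa\in[P_{i-1},P_i]$. By \eqref{free}, each of the two intervals of $K_1\setminus K_2$ therefore contains a slope with an active minimizer. Call these slopes $\kappa'<\kappa''<0$ and the minimizers $x'\le x''$, and put $s^k=x'$. The concave function $M^k_\kappa+\kappa s^k$ is at most $V(s^k)\le\eta_k$. At $\kappa'$ it equals $V(x')$, and at $\kappa''$ it equals $V(x'')-\kappa''(x''-x')$. Both values are at least $-\eta_k$. Hence, for $\kappa\in K_2$ and $x_i\in I$,
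\begin{equation}\label{wedge}
|M^k_\kappa+\kappa s^k|\le\eta_k,\qquad V_i\ge\kappa(x_i-s^k)-\eta_k,\qquad|V(s^k)|\le\eta_k .
\end{equation}

For every level define
\[
\xi^k=\int_{K_3}M_\kappa^k\,d\kappa\Big/\int_{K_3}|\kappa|\,d\kappa .
\]
At good levels $\xi^k=s^k+o(\theta)$. If $d$ is small, Lemma \ref{lines}(a) gives, at all levels,
\begin{equation}\label{mono}
\xi^k-\xi^{k-1}\ge-\ep\tau .
\end{equation}
By \eqref{speed}, the total increment of $\xi$ over $[t_0,t_0+\sigma]$ is at most $(\lambda+1)\sigma$.

\emph{Step 2: the flux on each side.} Let $r=h\lceil\ep\theta/h\rceil$, and let $\bar P$ be the mean of $P$ over a grid interval of length $r$ in the middle half of $I$. We claim that $|\bar P|\le C_\ep A_k$ at every level. If $k$ is good and the interval lies within $O(\theta)$ of $s^k$, we claim also that
\begin{equation}\label{flux}
\bar P\le q_-+3\ep\ \text{ to the left of }s^k,\qquad\bar P\ge q_+-3\ep\ \text{ to the right of }s^k .
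\end{equation}

Let $Y_\pm$ be the piecewise linear interpolants of $(\pm V_i-\eta_k)^+$. Then $\bar P$ is the chord slope of $Y_+-Y_-$, up to $2\eta_k/r=o(A_k)$. At a node where $Y_\pm=0$, its second difference is nonnegative. A node where $Y_\pm>0$ is inactive, and the second difference quotient there is at least $\pm W_i$. By \eqref{free}, on an interval of length $d'$ each $Y_\pm$ is thus a convex function plus a function with slope at most $CA_k\sqrt{d'}$ in modulus. Applied to $I$, this gives the first claim. At good levels it shows that, on intervals of length $o(1)$, chord slopes of $Y_\pm$ increase with the endpoints, up to $o(1)$.

By \eqref{wedge}, $Y_-=0$ to the left of $s^k$, and the chord slope of $Y_+$ on $[s^k-r,s^k]$ is at most $q_-+2\ep+o(1)$. This gives the first inequality in \eqref{flux}. On $[s^k,s^k+r]$ the chord slope of $Y_+$ is nonnegative. Also $0\le Y_-\le|q_+-2\ep|(x-s^k)^+$. Comparing $[x,x+r]$ with $[x,x+\sqrt\theta]$, we see that the chord slope of $Y_-$ is at most $|q_+-2\ep|+o(1)$ when $0\le x-s^k=O(\theta)$. This gives the second inequality.

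\emph{Step 3: a lower bound for the speed.} A \emph{block} is a set of steps $k_0<k\le k_0+N$. Put $\delta=\xi^{k_0+N}-\xi^{k_0}$, and call the block \emph{admissible} if $k_0$ is good and $\delta\le\theta/\ep$.

For an admissible block choose nodes $x_-,x_+$ within $h$ of $\xi^{k_0}-2\ep\theta$ and $\xi^{k_0+N}+2\ep\theta$. By \eqref{mono}, $s^k\in[x_-,x_+]$ at all good levels of the block. Let $\zeta$ equal $1$ on $[x_-,x_+]$ and decrease linearly to $0$ on the two adjacent intervals of length $r$. Let $\bar P_\pm$ be the means of $P$ on those intervals. The support of $\zeta$ has length at most $C_\ep\theta$, the coefficient $a$ is Lipschitz in $x$, and $\|P\|\le C$. So \eqref{node} gives
\[
\sum_ih\zeta(x_i)U_{i\bar t}=\bar a_k(\bar P_+-\bar P_-)+O(C_\ep\sqrt\theta),
\]
where $\bar a_k$ is the value of $a_{ik}$ at $x_-$.

Multiply by $\tau$ and sum over the block. The oscillation of $U$ on $I$ is at most $\nu_j+C\ep$, so the left side is at most $(\nu_j+C\ep)(\delta+6\ep\theta)$. Using Step 2 on the right, we obtain
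\begin{equation}\label{advance}
\delta\ge(\lambda-C\ep)\theta-C_\ep\sum_{k\text{ bad, in the block}}\tau A_k .
\end{equation}

\emph{Step 4: the dissipation occurs in a thin layer.} Let $k$ belong to an admissible block, and put $\bar s=s^{k_0}$. By \eqref{wedge} and Lemma \ref{lines}(a), both $M_\kappa^{k-1}$ and $M_\kappa^k$ are at least $-\kappa\bar s-C\theta$ on $K_2$. Using the slopes $\kappa\pm\ep$, we get
\[
\check V_i-\kappa x_i\ge-\kappa\bar s+\ep|x_i-\bar s|-C\theta\qquad(\kappa\in K_3,\ x_i\in I).
\]
The function $M_\kappa^k+\kappa\bar s+C\theta$ is nonnegative and concave on $K_3$. Its integral is at most $C_\ep\theta$, because $\xi^k-\bar s\le C_\ep\theta$. Its maximum is at most twice its mean, hence at most $C_\ep\theta$.

It follows that the set $\mathcal N$ of Lemma \ref{lines}(b), with $K'=K_3$, lies within $C_\ep\theta$ of $\bar s$. By \eqref{sup},
\[
\sum_{\mathcal N}hZ_i^2\le C_\ep\theta\tau^{-1/2}A_k^2=o(1)A_k^2 .
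\]
By \eqref{node}, $Z_i^+W_i^+\le a_{ik}^{-1}Z_iH_n(V_i)_{\bar t}+C(Z_i^2+|Z_iG_i|)$. Lemma \ref{lines}(b) now yields
\begin{equation}\label{layer}
(\xi^k-\xi^{k-1})\int_{K_3}|\kappa|\,d\kappa\le\mathcal D_k(I)+o(1)\,\tau A_k^2,
\end{equation}
uniformly in $k$.

\emph{Step 5: summation.} There are $(1+o(1))\sigma/\tau$ blocks, and each step lies in at most $N$ of them. By \eqref{mono} and the bound on the total increment of $\xi$, the nonnegative numbers $\delta+\ep\theta$ have sum at most $CN\sigma$. So at most $C\ep\sigma/\tau$ blocks have $\delta>\theta/\ep$. By \eqref{bad}, at most $C\sigma/(A\tau)$ blocks start at a bad level. Hence \eqref{advance} and \eqref{bad} give
\[
\frac1N\sum_{\text{admissible}}\delta\ge(\lambda-C\ep-C_\ep/A)\,\sigma .
\]
By \eqref{layer}, the left side multiplied by $\int_{K_3}|\kappa|\,d\kappa$ is at most $\sum_k\mathcal D_k(I)+o(1)$. Choosing $A\ge C_\ep/\ep$, we obtain \eqref{goal}.
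\end{proof}

\subsection{Existence of Optimal Control and Strong Convergence of Discrete States}

\begin{proof}[Proof of Theorem \ref{basic}]
By Lemma \ref{conv}, $g^n\rightharpoonup g$ implies $\mathscr I_n([g]_n)\to\mathscr J(g)$. Given $g\in\mathscr G_R$, extend it by $g(0)$ to negative times, and let $g_k$ be its average over $(t_k-\tau,t_k)$. Jensen's inequality gives $[g]_n\in\mathscr G_R^n$, and $g^n\rightharpoonup g$. Hence $\limsup\mathscr I_{n*}\le\mathscr J_*$.

Any discrete controls satisfy $\|g^n\|_{W_2^1}\le R+o(1)$. So every subsequence of almost optimal controls has a further subsequence with a weak limit $g\in\mathscr G_R$, and along it $\mathscr I_{n*}\to\mathscr J(g)\ge\mathscr J_*$. Thus $g$ is optimal and $\mathscr I_{n*}\to\mathscr J_*$. The convergence of the states is Lemma \ref{conv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The criterion for the absence of a mushy region is part of Lemma \ref{fronts}.

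(i) Write $\beta_0(y)=\bar by+\alpha(y)$, and let $\alpha_n$ be the mollification of the nondecreasing Lipschitz function $\alpha$. The step functions $a_{ik}$ converge uniformly to $a$. Summing \eqref{en} and using \eqref{node}, we find that
\begin{equation}\label{four}
\tfrac12\|P(\cdot,T)\|^2+\iint\frac{\bar bZ^2}{a_{ik}}+\iint\frac{Z\,\alpha_n(V)_{\bar t}}{a_{ik}}+\sum_k\mathcal D_k
\end{equation}
tends to $\frac12\|\Phi'\|^2+\mathcal B(T;1)+\iint Gv_t/a$. The lower limits of the four terms are at least
\begin{equation}\label{fourlim}
\tfrac12\|q(\cdot,T)\|^2,\qquad\iint\frac{\bar bv_t^2}a,\qquad\iint\frac{v_t\,\alpha(v)_t}a,\qquad\int_0^T\mu\,dt .
\end{equation}
For the first two this is weak lower semicontinuity, and for the last it is Theorem \ref{lower}. For the third, put $\Theta_n(y)=\int_0^y\sqrt{\alpha_n'}$ and $\Theta(y)=\int_0^y\sqrt{\alpha'}$. Then $Z\,\alpha_n(V)_{\bar t}\ge(\Theta_n(V)_{\bar t})^2$ and $\Theta_n(V)_{\bar t}\rightharpoonup\Theta(v)_t$, while $(\Theta(v)_t)^2=v_t\,\alpha(v)_t$.

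Since $wv_t=(\beta_0(v)_t-G)v_t/a$ a.e., Theorem \ref{upper} says that the sum of the numbers \eqref{fourlim} is at least the limit of \eqref{four}. So each term of \eqref{four} converges to its counterpart. In particular, $Z\to v_t$ in $L_2(D)$ and $P(\cdot,T)\to q(\cdot,T)$ in $L_2(0,\ell)$. The function $\hat v^\tau_t$ is the linear interpolant of $Z_0,\dots,Z_m$, so \eqref{last} gives $\hat v_t^\tau\to v_t$ in $L_2(D)$.

The same proofs apply on $(0,T')$, $0<T'\le T$, with the sums stopped at any levels $k_n$ such that $t_{k_n}\to T'$. Thus $P$ at level $k_n$ tends to $q(\cdot,T')$ in $L_2$. This also holds for $T'=0$, since then \eqref{ZW} and \eqref{en} give $\limsup\|P\|\le\|\Phi'\|$. By \eqref{last}, $\hat v^\tau_x(\cdot,T_n)\to q(\cdot,T')$ in $L_2$ whenever $T_n\to T'$ in $[0,T]$. Hence $q\in C([0,T];L_2)$, and the convergence is uniform in time.

(ii) Suppose that the convergence is strong and that $\tau\le Ch^2$ along a subsequence. As $\chi_t\ne0$, formula \eqref{chit} shows that corners exist for a set of times of positive measure. Choose such a time $t_0$ that satisfies Lemma \ref{fronts}(b) and is a Lebesgue point of $t\mapsto(v_t^2+G^2)(\cdot,t)\in L_1(0,\ell)$. Normalize a corner $s$ by \eqref{normal}. Fix a compact interval $K\subset(q_-,q_+)$ of positive length, and put $\kappa_*=\min_K|\kappa|>0$. Take $I$ short and centred at $s$, then $\sigma$ small and $n$ large, so that Lemma \ref{lines} applies on $[t_0,t_0+\sigma]$.

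Let $\varphi(0)=0$, and let $\varphi'$ be the indicator function of $\{X:\operatorname{dist}(X,h\mathbb Z)\ge h/3\}$. Then $\varphi(X)=X/3+O(h)$. With $X^k_\kappa=M_\kappa^k/|\kappa|$, we claim that
\begin{equation}\label{stair}
\int_K\big(\varphi(X_\kappa^k)-\varphi(X^{k-1}_\kappa)\big)\,d\kappa\le C\tau\sum_Ih(Z_i^2+G_i^2),
\end{equation}
where $C$ does not depend on $I$ or $\sigma$.

Put $d=\tau\max_I|Z_i|$, so that $|X^k_\kappa-X_\kappa^{k-1}|\le d/\kappa_*$. If $d\ge\kappa_*h/12$, then
\[
d\le Cd^2/h\le C\tau^2h^{-2}\sum_IhZ_i^2\le C\tau\sum_IhZ_i^2,
\]
and \eqref{stair} holds.

Otherwise, let $K'$ be the set where the integrand in \eqref{stair} is positive. For $\kappa\in K'$, the interval $[X^{k-1}_\kappa,X_\kappa^k]$ has distance at least $h/4$ from the grid. Each node in the set $\mathcal N$ of Lemma \ref{lines}(b) satisfies $\check V_i=|\kappa|(X-x_i)$ for some $\kappa\in K'$ and some $X$ in that interval. So the segment from $\check V_i$ to $V_i$ stays at distance at least $\kappa_*h/6$ from $0$. As $1/n=\tau/T\le Ch^2$, the node is inactive. Moreover,
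\[
\sum_Ih(P_i-\check P_i)^2\le4\tau^2h^{-2}\sum_IhZ_i^2\le C\tau\sum_IhZ_i^2 .
\]
Now \eqref{stair} follows from Lemma \ref{lines}(b) and \eqref{inactive}.

Sum \eqref{stair} over the steps in $[t_0,t_0+\sigma]$, and note that $\sum_IhZ_i^2\le C\int_I|\hat v^\tau_t|^2dx$. Strong convergence gives
\[
\frac13\int_K\frac{M_\kappa(t_0+\sigma)-M_\kappa(t_0)}{|\kappa|}\,d\kappa\le C\int_{t_0}^{t_0+\sigma}\!\!\int_I(v_t^2+G^2)\,dx\,dt .
\]
Divide by $\sigma$ and use \eqref{speed} to get $\lambda|K|\le C\int_I(v_t^2+G^2)(x,t_0)\,dx$. Shrinking $I$ to $s$ gives $\lambda=0$, which is impossible at a corner.
\end{proof}

\end{document}
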